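\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sU}{\mathscr{U}}

\begin{document}

\title{On the Gaussian perturbation of an orthogonal projection\\ in an arbitrary norm}
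\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The orthogonal projections onto the dominant column and row spaces of a matrix are often computed from noisy entries. For isotropic Gaussian noise, real or complex, we compare their perturbation with its first-order term. For a Hermitian matrix with a positive $k$th eigengap, we prove that the moment generating function of the off-diagonal block of the perturbed rank-$k$ projection never exceeds that of the first-order term, whatever the noise level. For a rectangular matrix with a positive $k$th singular value gap, the same holds, with a factor $2$, for the tangential part of the polar factor of the truncated SVD. Moreover, in \emph{every} seminorm, the expected remainder is at most $C\min\{1,\eta\}$ times the expected first-order term, where $\eta$ is comparable to the expected spectral norm of that term. For small $\eta$, this yields matching upper and lower bounds for the two projections in all unitarily invariant norms. All constants are absolute, and the noise may be much larger than the gap. The method also applies to best approximation from any closed set that is invariant under left unitary multiplication. In particular, it gives the first-order expansion of the mode subspaces of a best low multilinear rank approximation of a noisy tensor, when the error of the approximation is small relative to the least nonzero singular value of the corresponding unfolding.
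\end{abstract}

\section{Introduction}

Least squares, regularization, principal component analysis, and tensor compression all rely on orthogonal projections onto subspaces computed from data. When the data are noisy, one would like to know how far such a projection moves, and the appropriate norm depends on the application. First-order perturbation theory predicts an answer in all norms at once. This paper shows that, for Gaussian noise, the prediction can be trusted whenever it predicts a small rotation.

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$. For $M\in\F^{m\times n}$, we write $M^{\dagger}$ for its Moore--Penrose inverse, $P_{M}=MM^{\dagger}$ for the orthogonal projection onto its column space, and $M_{k}$ for its rank-$k$ truncated singular value decomposition (SVD). The spectral, Frobenius, and nuclear norms are $\|\cdot\|_{2}$, $\|\cdot\|_{F}$, and $\|\cdot\|_{*}$, and $\|\cdot\|_{\sU}$ is any unitarily invariant norm. Spaces of matrices are regarded as real Euclidean spaces with $\ip{X}{Y}=\operatorname{Re}\tr(X^{*}Y)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

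Let $B=A+E$. If $\rank(B)=\rank(A)$, then Sun~\cite{Sun} and Chen et al.~\cite{Chen} proved, respectively, that
\[
\|P_{B}-P_{A}\|_{\sU}\leq 2\|A^{\dagger}\|_{2}\|E\|_{\sU}\qquad\text{and}\qquad \|P_{B}-P_{A}\|_{\sU}\leq 2\|EA^{\dagger}\|_{\sU}.
\]
For the Frobenius norm, Xu~\cite{Xu} found the identity
\begin{equation}\label{xu}
\|P_{B}-P_{A}\|_{F}^{2}=2\big(\|EA^{\dagger}\|_{F}^{2}-\|BB^{\dagger}EA^{\dagger}\|_{F}^{2}\big).
\end{equation}
He also obtained lower bounds, and combined bounds that treat the column and row projections together, refining those in~\cite{Chen,Li}. One of his lower bounds, valid for all ranks, is $\|P_{B}-P_{A}\|_{F}^{2}\geq|\rank(B)-\rank(A)|$. Since random noise gives $B$ full rank, one is led to compare $P_{B_{k}}$ with $P_{A_{k}}$ instead. Let $\sigma_{1}\geq\sigma_{2}\geq\cdots$ be the singular values of $A$, padded with zeros, and let $\delta=\sigma_{k}-\sigma_{k+1}>0$. Wedin's extension~\cite{Wedin} of the Davis--Kahan theorem~\cite{DK} gives
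\begin{equation}\label{wedin}
\max\big\{\|P_{B_{k}}-P_{A_{k}}\|_{2},\|P_{B_{k}^{*}}-P_{A_{k}^{*}}\|_{2}\big\}\leq\frac{2\|E\|_{2}}{\delta}.
\end{equation}

Now let $E=\eps G$, where $G$ is a standard Gaussian vector of $\F^{m\times n}$. Koltchinskii and Xia~\cite{KX} analyzed linear forms of the singular vectors when the gap exceeds a multiple of $\Ex\|E\|_{2}$. For $A$ of rank $k$, Cai and Zhang~\cite{CZ} determined the optimal rates for the left and right subspaces, and Xia~\cite{Xia} derived normal approximations. O'Rourke et al.~\cite{OVW} and Wang~\cite{Wang} allowed gaps much smaller than $\|E\|_{2}$ when $A$ has low rank; their bounds, which include unitarily invariant and entrywise norms, involve the rank and logarithms of the dimensions. For arbitrary rank and $m\geq n$, Lai and Mangoubi~\cite{LM} obtained a mean-square Frobenius bound of first-order type when each of the leading $k$ gaps is at least of order $\eps\sqrt{m}$ times a logarithm, and they asked whether this assumption can be relaxed. Wahl~\cite{Wahl} proved lower bounds for all estimators in the symmetric model.

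All of these results are naturally measured against the first-order term. In the singular bases of $A$, this is the Gaussian matrix $Z$ with entries
\begin{equation}\label{Z}
Z_{ji}=\frac{\sigma_{i}E_{ji}+\sigma_{j}\overline{E_{ij}}}{\sigma_{i}^{2}-\sigma_{j}^{2}},\qquad
Z_{ij}=\frac{\sigma_{i}E_{ij}+\sigma_{j}\overline{E_{ji}}}{\sigma_{i}^{2}-\sigma_{j}^{2}},\qquad
Z_{ii'}=\frac{E_{ii'}-\overline{E_{i'i}}}{\sigma_{i}+\sigma_{i'}}
\end{equation}
for $i,i'\leq k<j$, and with all other entries zero. (An entry of $E$ outside the matrix is read as zero.) Its two off-diagonal blocks describe the rotation of the column space and of the row space. For $k<\max\{m,n\}$, the expectation $\Ex\|Z\|_{2}$ is comparable to
\begin{equation}\label{eta}
\eta:=\eps\bigg(\sum_{i=1}^{k}\frac{1}{(\sigma_{i}-\sigma_{k+1})^{2}}+\sum_{j=k+1}^{\max\{m,n\}}\frac{1}{(\sigma_{k}-\sigma_{j})^{2}}\bigg)^{1/2}.
\end{equation}
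This can be far smaller than $\|E\|_{2}/\delta$. For instance, let
\begin{equation}\label{ex0}
A=\delta\diag(n,n-1,\ldots,1),\qquad k=n/2.
\end{equation}
Then $\eta<2\eps/\delta$, whereas $\|E\|_{2}$ is of order $\eps\sqrt{n}$. In the range $\delta/\sqrt{n}\ll\eps\ll\delta$, the first-order term is small, but~\eqref{wedin} says nothing, the rank is not low, and the singular values can move by many gaps.

We prove that the first-order term remains correct in such situations. Let $Q_{B}$ be the polar factor of $B_{k}$, so that $P_{B_{k}}=Q_{B}Q_{B}^{*}$ and $P_{B_{k}^{*}}=Q_{B}^{*}Q_{B}$. Let $\Pi Q_{B}$ be its tangential part, which consists of its two off-diagonal blocks and the skew-Hermitian part of its leading block. For $\delta>0$, $k<\max\{m,n\}$, and every $\eps>0$, we show that
\begin{align}
\Ex\,e^{\ip{H}{\Pi Q_{B}}}&\leq\Ex\,e^{2\ip{H}{Z}}&&\text{for every matrix }H,\label{intro1}\\
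\Ex\,N(\Pi Q_{B}-Z)&\leq C\min\{1,\eta\}\,\Ex\,N(Z)&&\text{for every seminorm }N,\label{intro2}
\end{align}
together with tail bounds. In the Hermitian model, the factor $2$ in~\eqref{intro1} becomes $1$, which is optimal. Thus a single condition, that $\eta$ be small, validates the expansion for unitarily invariant norms, rowwise norms, and individual linear forms alike. Under this condition we obtain combined upper and lower bounds for the two projections. To our knowledge, neither~\eqref{intro1} nor~\eqref{intro2} has appeared before.

The proofs use no series expansion and no information about the singular values of $B$. They use only that $Q_{B}$ maximizes a linear function over a set with rotational symmetry. For this reason they extend to structured approximation, including best low-rank approximation of tensors, where the leading term is the matrix $(I-P_{A})EA^{\dagger}$ familiar from~\eqref{xu}. The Gaussian law and its isotropy are essential to our argument; unequal noise variances can produce a bias in eigenspaces~\cite{LWW}.

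Section~\ref{sec:pre} contains a Gaussian inequality for maximizers and the identities that connect it with the SVD. Section~\ref{sec:main} gives the upper bounds, the expansion, the combined two-sided bounds, and the extension to structured approximation. Section~\ref{sec:ex} works out three examples.

\section{Preliminaries}\label{sec:pre}

The following lemma underlies all our results. Its proof is a nonlinear change of variables in Gaussian space, a classical technique~\cite{Ramer,UZ}. The point is that a skew-adjoint map composed with the gradient of a convex function gives an injective, volume-expanding shift. Infinitesimal rotations were used in~\cite{Wahl} to bound subspace errors from below; here they will give bounds from above.

\begin{lemma}\label{key}
Let $\mathcal{V}$ be a Euclidean space, $\cM\subset\mathcal{V}$, and $h:\cM\to\mathbb{R}$. Suppose that
\[
F(x)=\max_{Y\in\cM}\big\{\ip{x}{Y}-h(Y)\big\}
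\]
exists for every $x\in\mathcal{V}$. Let $A\in\mathcal{V}$ and $E=\eps G$, where $G$ is standard Gaussian in $\mathcal{V}$. Then the maximizer $Y$ at $x=A+E$ is almost surely unique. For every skew-adjoint linear map $\cK$ of $\mathcal{V}$ and every fixed $Y_{0}\in\mathcal{V}$,
\begin{equation}\label{key1}
\Ex\exp\Big(\ip{E}{\cK(Y-Y_{0})}-\frac{\eps^{2}}{2}\|\cK(Y-Y_{0})\|^{2}\Big)\leq1.
\end{equation}
If, in addition, the maps $e^{t\cK}$ preserve $\cM$ and $h$, then
\begin{equation}\label{key2}
\ip{\cK A}{Y}=\ip{E}{\cK Y}.
\end{equation}
\end{lemma}

\begin{proof}
The function $F$ is finite and convex, hence differentiable almost everywhere, and every maximizer is a subgradient. Therefore $Y=\nabla F(A+E)$ almost surely. Set $f(x)=F(A+x)-\ip{Y_{0}}{x}$, so that $f$ is convex and $Y-Y_{0}=\nabla f(E)$.

First let $f$ be any smooth convex function, and define
\[
T(x)=x-\eps^{2}\cK\nabla f(x).
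\]
If $T(x)=T(x')$, then $x-x'=\eps^{2}\cK(\nabla f(x)-\nabla f(x'))$, and skew-adjointness gives
\[
\ip{x-x'}{\nabla f(x)-\nabla f(x')}=0.
\]
The left side is the sum of the two nonnegative numbers $f(x')-f(x)-\ip{\nabla f(x)}{x'-x}$ and $f(x)-f(x')-\ip{\nabla f(x')}{x-x'}$, so both vanish. Consequently $\nabla f(x)$ is a subgradient at $x'$. It follows that $\nabla f(x)=\nabla f(x')$, and then $x=x'$. Thus $T$ is injective.

With $L=\nabla^{2}f(x)\succeq0$, the Jacobian of $T$ satisfies
\[
\det(I-\eps^{2}\cK L)=\det\big(I-\eps^{2}L^{1/2}\cK L^{1/2}\big)\geq1,
\]
because $L^{1/2}\cK L^{1/2}$ is real and skew-adjoint. If $\gamma$ is the density of $E$, we obtain
\[
\Ex\exp\Big(\ip{E}{\cK\nabla f(E)}-\frac{\eps^{2}}{2}\|\cK\nabla f(E)\|^{2}\Big)
=\int\gamma(T(x))\,dx\leq\int\gamma(T(x))\det T'(x)\,dx\leq1.
\]
For general $f$, apply this to its mollifications. They are convex, and their gradients converge to $\nabla f$ wherever $f$ is differentiable. Fatou's lemma then gives~\eqref{key1}.

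Under the invariance assumption, $t\mapsto\ip{A+E}{e^{t\cK}Y}$ is maximal at $t=0$. Hence $\ip{A+E}{\cK Y}=0$, which is~\eqref{key2}.
\end{proof}

For a centered Gaussian vector $Z$ in a Euclidean space, a seminorm $N$, and $u\geq0$, put
\[
s(N)=\sup\big\{(\Ex\ip{H}{Z}^{2})^{1/2}:\ip{H}{\cdot}\leq N\big\},\qquad w_{u}(N)=\Ex\,N(Z)+u\,s(N).
\]
Thus $s(N)$ is the scale of the Gaussian fluctuations of $N(Z)$, and $s(N)\leq\sqrt{\pi/2}\;\Ex\,N(Z)$. The vector $Z$ will be clear from the context. The next lemma is a form of Talagrand's comparison theorem.

\begin{lemma}\label{tal}
There is an absolute constant $C_{0}$ with the following property. Let $R$ be a random vector, $\Omega$ an event, and $a>0$. If $\Ex[1_{\Omega}e^{\ip{H}{R}}]\leq\Ex\,e^{a\ip{H}{Z}}$ for all $H$, then, for every seminorm $N$ and every $u\geq0$,
\[
\Prob\big(\Omega\cap\{N(R)>C_{0}\,a\,w_{u}(N)\}\big)\leq2e^{-u^{2}}.
\]
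\end{lemma}

\begin{proof}
Chernoff's inequality gives $\Prob(|\ip{H}{1_{\Omega}R}|>x)\leq2\exp(-x^{2}/(2a^{2}\Ex\ip{H}{Z}^{2}))$. So the process $H\mapsto\ip{H}{1_{\Omega}R}$ has sub-Gaussian increments for the canonical metric of $H\mapsto a\ip{H}{Z}$. For such a process, the generic chaining tail bound and the majorizing measure theorem bound the supremum of the increments over a set, with probability at least $1-2e^{-u^{2}}$, by a constant times the expected Gaussian supremum plus $u$ times the diameter; see~\cite[Chapter 2]{Tal} or~\cite[Sections 8.5--8.6]{Ver}. Apply this to the set $\{H:\ip{H}{\cdot}\leq N\}$, which contains $0$ and has support function $N$.
\end{proof}

We now specialize to the SVD. \emph{Except in Theorem~\ref{herm}, Corollary~\ref{hermexp}, and Subsection~\ref{sub:str}, we assume throughout Sections~\ref{sec:pre} and~\ref{sec:main} that}
\begin{equation}\label{ass}
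1\leq k\leq\min\{m,n\},\qquad k<\max\{m,n\},\qquad\delta=\sigma_{k}-\sigma_{k+1}>0,\qquad B=A+E,\qquad E=\eps G.
\end{equation}
In the excluded case $k=m=n$, both projections are the identity. Let
\[
A=(U_{1},U_{2})\begin{pmatrix}\Sigma_{1}&0\\0&\Sigma_{2}\end{pmatrix}(V_{1},V_{2})^{*},\qquad
B_{k}=\widetilde{U}_{1}\widetilde{\Sigma}_{1}\widetilde{V}_{1}^{*}
\]
be SVDs, with $\Sigma_{1}$ of order $k$. Put $Q_{A}=U_{1}V_{1}^{*}$ and $Q_{B}=\widetilde{U}_{1}\widetilde{V}_{1}^{*}$. By von Neumann's trace inequality, $Q_{B}$ maximizes $\ip{B}{\cdot}$ over the set $\cO$ of partial isometries of rank $k$.

All matrices are written in $2\times2$ block form in the singular bases of $A$, a change of coordinates that preserves the law of $E$. Thus $Q_{A}=\diag(I_{k},0)$, and
\begin{equation}\label{blocks}
(Q_{B})_{21}=(U_{2}^{*}\widetilde{U}_{1})(\widetilde{V}_{1}^{*}V_{1}),\qquad
(Q_{B})_{12}=(U_{1}^{*}\widetilde{U}_{1})(\widetilde{V}_{1}^{*}V_{2}).
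\end{equation}
The tangent space of $\cO$ at $Q_{A}$ is $\cT=\{X:X_{11}^{*}=-X_{11},\ X_{22}=0\}$. Let $\Pi$ be the orthogonal projection onto $\cT$. For $X\in\cT$, define a linear map of $\F^{m\times n}$ by
\[
\cK_{X}M=K_{L}M-MK_{R},\qquad
K_{L}=\begin{pmatrix}\frac12X_{11}&-X_{21}^{*}\\X_{21}&0\end{pmatrix},\quad
K_{R}=\begin{pmatrix}-\frac12X_{11}&-X_{12}\\X_{12}^{*}&0\end{pmatrix}.
\]

\begin{lemma}\label{ident}
Let $X\in\cT$.
\begin{itemize}
\item[\rm(i)] The map $\cK_{X}$ is skew-adjoint, $e^{t\cK_{X}}$ preserves $\cO$, and $\|\cK_{X}M\|_{F}\leq2\|X\|_{F}\|M\|_{2}$ for all $M$.
\item[\rm(ii)] If $M=\diag(M_{1},M_{2})$ with $M_{1}$ Hermitian of order $k$, then
\begin{equation}\label{KM}
\cK_{X}M=\begin{pmatrix}\frac12(X_{11}M_{1}+M_{1}X_{11})&M_{1}X_{12}-X_{21}^{*}M_{2}\\X_{21}M_{1}-M_{2}X_{12}^{*}&0\end{pmatrix},
\end{equation}
and $X\mapsto\cK_{X}M$ is a self-adjoint map of $\cT$. In particular, $\cK_{X}Q_{A}=X$.
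\item[\rm(iii)] The map $\cS X:=\cK_{X}A$ satisfies $\ip{X}{\cS X}\geq\delta\|X\|_{F}^{2}$, and the matrix in~\eqref{Z} is $Z=\cS^{-1}\Pi E$.
\item[\rm(iv)] With $H=\cS X$, we have
\begin{equation}\label{three}
\ip{H}{Z}=\ip{E}{X},\qquad\ip{H}{\Pi Q_{B}}=\ip{E}{\cK_{X}Q_{B}},\qquad\ip{H}{\Pi Q_{B}-Z}=\ip{E}{\cK_{X}(Q_{B}-Q_{A})}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The matrices $K_{L}$ and $K_{R}$ are skew-Hermitian, and $e^{t\cK_{X}}M=e^{tK_{L}}Me^{-tK_{R}}$. Also,
\[
(\|K_{L}\|_{F}+\|K_{R}\|_{F})^{2}\leq2(\|K_{L}\|_{F}^{2}+\|K_{R}\|_{F}^{2})\leq4\|X\|_{F}^{2}.
\]
This proves (i). Block multiplication gives~\eqref{KM}. Self-adjointness follows from $M_{1}^{*}=M_{1}$ and the identity $\ip{Y_{12}}{X_{21}^{*}M_{2}}=\ip{X_{21}}{M_{2}Y_{12}^{*}}$. Taking $M=A$, we get
\[
\ip{X}{\cS X}\geq\sigma_{k}\|X\|_{F}^{2}-2\sigma_{k+1}\|X_{21}\|_{F}\|X_{12}\|_{F}\geq\delta\|X\|_{F}^{2}.
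\]
Solving $\cS Z=\Pi E$ entry by entry gives~\eqref{Z}. The first identity in~\eqref{three} holds because $\cS$ is self-adjoint. The second is~\eqref{key2} with $\cM=\cO$ and $h=0$. The third is their difference.
\end{proof}

For $u\geq0$, we write $\eta_{u}=\eta+u\eps/\delta$, with $\eta$ as in~\eqref{eta}. Note that $\eps/\delta\leq\eta$.

\begin{lemma}\label{size}
We have $c\eta\leq\Ex\|Z\|_{2}\leq C\eta$ and $w_{u}(\|\cdot\|_{2})\leq C\eta_{u}$.
\end{lemma}

\begin{proof}
Consider a real matrix $(b_{ij}g_{ij})$ with independent standard Gaussian $g_{ij}$ and $|b_{ij}|\leq\min\{p_{i},q_{j}\}$. For unit vectors $x,x',y,y'$,
\[
\sum_{i,j}b_{ij}^{2}(x_{i}y_{j}-x_{i}'y_{j}')^{2}\leq2\sum_{i}p_{i}^{2}(x_{i}-x_{i}')^{2}+2\sum_{j}q_{j}^{2}(y_{j}-y_{j}')^{2}.
\]
By the Sudakov--Fernique inequality, its expected spectral norm is at most $\sqrt{2}(\|p\|_{2}+\|q\|_{2})$. According to~\eqref{Z}, the matrix $Z$ is a sum of at most twelve such matrices, up to transposition and scalars of modulus one. We may take $p_{i}=\eps/(\sigma_{i}-\sigma_{k+1})$, with $q_{j}=\eps/(\sigma_{k}-\sigma_{j})$ in the off-diagonal blocks and $q=p$ in the leading block. Hence $\Ex\|Z\|_{2}\leq C\eta$.

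For the converse, suppose without loss of generality that $m\geq n$. We have $\Ex|Z_{ji}|^{2}\geq\eps^{2}/(4(\sigma_{i}-\sigma_{j})^{2})$ for $i\leq k<j\leq m$. Column $k$ and row $k+1$ of $Z$ therefore give $\Ex\|Z\|_{2}^{2}\geq\eta^{2}/8$, and the first two moments of a norm of a Gaussian vector are comparable. Finally, $s(\|\cdot\|_{2})\leq\eps/\delta$ by Lemma~\ref{ident}(iii).
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Upper bounds}

We begin with the Hermitian model, where the comparison has constant one. It is a probabilistic counterpart of the $\sin2\Theta$ theorem of~\cite{DK}.

\begin{theorem}\label{herm}
Let $A$ be Hermitian with eigenvalues $\lambda_{1}\geq\cdots\geq\lambda_{n}$, where $1\leq k<n$ and $\lambda_{k}>\lambda_{k+1}$. Let $E=\eps G$, where $G$ is standard Gaussian in the space of Hermitian matrices over $\F$. Let $\widetilde{P}$ be the spectral projection of $A+E$ for its $k$ largest eigenvalues. In an eigenbasis of $A$, define
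\[
Z^{\circ}=\Big(\frac{E_{ji}}{\lambda_{i}-\lambda_{j}}\Big)_{j>k,\;i\leq k}.
\]
Then, for every $\eps>0$ and every $H\in\F^{(n-k)\times k}$,
\begin{equation}\label{herm1}
\Ex\,e^{\ip{H}{\widetilde{P}_{21}}}\leq\Ex\,e^{\ip{H}{Z^{\circ}}}.
\end{equation}
In particular, for every $t\geq0$,
\begin{equation}\label{herm2}
\Ex\,e^{t\|\widetilde{P}_{21}\|_{F}^{2}}\leq\Ex\,e^{t\|Z^{\circ}\|_{F}^{2}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $X_{ji}=H_{ji}/(2(\lambda_{i}-\lambda_{j}))$, and let
\[
K=\begin{pmatrix}0&-X^{*}\\X&0\end{pmatrix},\qquad\cK M=KM-MK,\qquad P=\diag(I_{k},0).
\]
Then $\ip{\cK A}{\widetilde{P}}=\ip{H}{\widetilde{P}_{21}}$. Moreover, $\ip{H}{Z^{\circ}}=\ip{\cK P}{E}$ is Gaussian with variance $\eps^{2}\|\cK P\|_{F}^{2}=\eps^{2}\|K\|_{F}^{2}$.

The matrix $\widetilde{P}$ maximizes $\ip{A+E}{\cdot}$ over the orthogonal projections of rank $k$, and this set is preserved by $e^{t\cK}$. Since
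\[
\cK\widetilde{P}=(I-\widetilde{P})K\widetilde{P}-\widetilde{P}K(I-\widetilde{P}),
\]
we have $\|\cK\widetilde{P}\|_{F}\leq\|K\|_{F}$. Lemma~\ref{key} with $h=0$ and $Y_{0}=0$ now gives
\[
\Ex\,e^{\ip{H}{\widetilde{P}_{21}}}\leq e^{\eps^{2}\|K\|_{F}^{2}/2}=\Ex\,e^{\ip{H}{Z^{\circ}}}.
\]
To obtain~\eqref{herm2}, average~\eqref{herm1} over $H=\sqrt{2t}\,G'$, with $G'$ an independent standard Gaussian matrix.
\end{proof}

The nonzero singular values of $\widetilde{P}_{21}$ are the nonzero numbers $\frac12\sin2\theta_{j}$, where $\theta_{j}$ are the canonical angles between the two eigenspaces. In the rectangular case, the same role is played by the blocks~\eqref{blocks}, each of which combines the sines of one set of angles with the cosines of the other.

\begin{theorem}\label{rect}
Under~\eqref{ass}, for every $H\in\cT$ and every $\rho>0$,
\begin{align}
\Ex\,e^{\ip{H}{\Pi Q_{B}}}&\leq\Ex\,e^{2\ip{H}{Z}},\label{rect1}\\
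\Ex\Big[1_{\{\|Q_{B}-Q_{A}\|_{2}\leq\rho\}}\,e^{\ip{H}{\Pi Q_{B}-Z}}\Big]&\leq\Ex\,e^{2\rho\ip{H}{Z}}.\label{rect2}
\end{align}
Consequently, for every seminorm $N$ on $\cT$ and every $u\geq0$,
\begin{equation}\label{rect3}
\Prob\big(N(\Pi Q_{B})>2C_{0}\,w_{u}(N)\big)\leq2e^{-u^{2}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $X=\cS^{-1}H$. By~\eqref{three}, $\Ex\,e^{a\ip{H}{Z}}=\exp(a^{2}\eps^{2}\|X\|_{F}^{2}/2)$. Apply~\eqref{key1} with $\cM=\cO$, $h=0$, and $\cK=\cK_{X}$.

For $Y_{0}=0$, use the second identity in~\eqref{three} and $\|\cK_{X}Q_{B}\|_{F}\leq2\|X\|_{F}$. This gives~\eqref{rect1}. For $Y_{0}=Q_{A}$, use the third identity and the bound $\|\cK_{X}(Q_{B}-Q_{A})\|_{F}\leq2\rho\|X\|_{F}$, which holds on the indicated event. This gives~\eqref{rect2}. Finally,~\eqref{rect3} follows from~\eqref{rect1} and Lemma~\ref{tal}.
\end{proof}

\subsection{The expansion in an arbitrary norm}

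To use~\eqref{rect2}, we need to bound $\|Q_{B}-Q_{A}\|_{2}$. This does not follow from~\eqref{rect3}, because $\Pi Q_{B}$ can also be small when an angle is close to $\pi/2$. We exclude that possibility by applying Lemma~\ref{key} to a penalized problem, whose solution cannot reach such angles.

\begin{theorem}\label{angle}
Under~\eqref{ass}, for every $u\geq0$,
\[
\Prob\big(\|Q_{B}-Q_{A}\|_{2}>C\eta_{u}\big)\leq2e^{-u^{2}}.
\]
The same bound holds for $\max\{\|P_{B_{k}}-P_{A_{k}}\|_{2},\|P_{B_{k}^{*}}-P_{A_{k}^{*}}\|_{2}\}$.
\end{theorem}

\begin{proof}
For $Y\in\cO$, define
\[
D(Y)=I_{k}-\tfrac12(Y_{11}+Y_{11}^{*})\succeq0.
\]
For $x\in\F^{k}$, let $x_{L}\in\F^{m}$ and $x_{R}\in\F^{n}$ be its extensions by zeros. If $\|D(Y)\|_{2}\leq1$, then
\begin{equation}\label{DY}
\|Y-Q_{A}\|_{2}\leq2\|D(Y)\|_{2}^{1/2}.
\end{equation}
Indeed, for a unit vector $x$ we have $\|Yx_{R}-x_{L}\|_{2}^{2}\leq2x^{*}D(Y)x$. So the first $k$ columns of $Y-Q_{A}$ form a matrix of squared norm at most $2\|D(Y)\|_{2}$. The norm of the remaining columns is the sine of the largest angle between the row spaces of $Y$ and $Q_{A}$. Its square is $\max_{x}(1-\|Yx_{R}\|_{2}^{2})\leq2\|D(Y)\|_{2}$, since $\|Yx_{R}\|_{2}\geq1-\|D(Y)\|_{2}$. This proves~\eqref{DY}.

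Let $w=w_{u}(\|\cdot\|_{2})$ and $\tau=25C_{0}^{2}w^{2}$. If $\tau\geq\frac12$, then $\|Q_{B}-Q_{A}\|_{2}\leq2\leq15C_{0}w$, which suffices by Lemma~\ref{size}. Assume that $\tau<\frac12$, and set
\[
\psi(x)=\frac{(x-\tau)_{+}^{2}}{\frac12-x},\qquad
\cM=\big\{Y\in\cO:\|D(Y)\|_{2}<\tfrac12\big\},\qquad h(Y)=\tr\psi(D(Y)).
\]
The set $\cM$ is nonempty and open in the compact set $\cO$. The function $h$ is $C^{1}$ and tends to infinity at the boundary of $\cM$. Hence Lemma~\ref{key} applies. Let $Y$ be the maximizer of $\ip{B}{\cdot}-h$ on $\cM$, and define a random element $R$ of $\cT$ by
\[
\ip{H}{R}=\ip{E}{\cK_{\cS^{-1}H}Y}\qquad\text{for all }H\in\cT.
\]
The inequality~\eqref{key1} requires no invariance. With Lemma~\ref{ident}(i), it gives $\Ex\,e^{\ip{H}{R}}\leq\Ex\,e^{2\ip{H}{Z}}$. By Lemma~\ref{tal}, with probability at least $1-2e^{-u^{2}}$,
\begin{equation}\label{Rsmall}
\|R\|_{2}\leq2C_{0}w<\sqrt{\tau/6}.
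\end{equation}

\emph{Step 1: the inequality~\eqref{Rsmall} implies $\|D(Y)\|_{2}<\tau$.}
Suppose instead that $\|D(Y)\|_{2}\geq\tau$. Then we can write
\[
\psi'(D(Y))=\mu M_{1},\qquad M_{1}=\sum_{a}\mu_{a}x_{a}x_{a}^{*}\neq0,
\]
where $\mu\geq0$, $\mu_{a}>0$, and the $x_{a}$ are orthonormal eigenvectors of $D(Y)$ with eigenvalues $d_{a}\in[\tau,\frac12)$. (If $\psi'(D(Y))=0$, take $\mu=0$ and a single top eigenvector.) Put $M=\diag(M_{1},0)$. Differentiation along $e^{t\cK_{X}}Y$ gives $\ip{B+\mu M}{\cK_{X}Y}=0$, that is,
\begin{equation}\label{stat}
\ip{E}{\cK_{X}Y}=\ip{\cS X}{\Pi Y}+\mu\ip{\cK_{X}M}{\Pi Y}\qquad\text{for all }X\in\cT.
\end{equation}
Choose $H=\cK_{\Pi Y}M$ and $X=\cS^{-1}H$. By Lemma~\ref{ident}(ii) and (iii),
\[
\ip{\cK_{X}M}{\Pi Y}=\ip{X}{H}=\ip{X}{\cS X}\geq0.
\]
Let $J=\frac12(Y_{11}-Y_{11}^{*})$. From~\eqref{stat} and~\eqref{KM}, we obtain
\begin{equation}\label{HR}
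\ip{H}{R}\geq\ip{H}{\Pi Y}=\sum_{a}\mu_{a}\ell_{a},\qquad
\ell_{a}:=\|Jx_{a}\|_{2}^{2}+\|Y_{21}x_{a}\|_{2}^{2}+\|Y_{12}^{*}x_{a}\|_{2}^{2}.
\end{equation}

To bound $\ell_{a}$ from below, write $x=x_{a}$ and $b=1-d_{a}$. Then $Y_{11}x=bx+Jx$ and $Y_{11}^{*}x=bx-Jx$. Since $Y=YY^{*}Y$, we also have
\[
b=\ip{YY^{*}x_{L}}{Yx_{R}}\leq\|Y^{*}x_{L}\|_{2}\|Yx_{R}\|_{2}.
\]
Therefore
\[
2b\leq\|Yx_{R}\|_{2}^{2}+\|Y^{*}x_{L}\|_{2}^{2}
=2b^{2}+2\|Jx\|_{2}^{2}+\|Y_{21}x\|_{2}^{2}+\|Y_{12}^{*}x\|_{2}^{2}\leq2b^{2}+2\ell_{a},
\]
and so $\ell_{a}\geq d_{a}(1-d_{a})\geq\tau/2$. Expanding~\eqref{KM} into rank-one terms now gives
\[
\|H\|_{*}\leq\sum_{a}\mu_{a}\big(\|Jx_{a}\|_{2}+\|Y_{21}x_{a}\|_{2}+\|Y_{12}^{*}x_{a}\|_{2}\big)
\leq\sum_{a}\mu_{a}\sqrt{3\ell_{a}}\leq\sqrt{6/\tau}\sum_{a}\mu_{a}\ell_{a}.
\]
Together with~\eqref{HR} and $\ip{H}{R}\leq\|H\|_{*}\|R\|_{2}$, this yields $\|R\|_{2}\geq\sqrt{\tau/6}$, contrary to~\eqref{Rsmall}.

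\emph{Step 2: if $\|D(Y)\|_{2}<\tau$, then $Y=Q_{B}$ almost surely.}
In this case $h$ vanishes near $Y$, so $Y$ is a local maximizer of $\ip{B}{\cdot}$ on $\cO$. Choose bases in which $Y=\diag(I_{k},0)$. Stationarity gives $B=\diag(B',B'')$ with $B'$ Hermitian. Let $\lambda$ be an eigenvalue of $B'$.

Since $k<\max\{m,n\}$, we can rotate its eigenvector, on the left or on the right, through an angle $\phi$ towards the complementary subspace. The objective changes by $\lambda(\cos\phi-1)$, so $\lambda\geq0$. If $B''\neq0$, we can rotate on both sides towards a top singular pair of $B''$. The change is then $(\|B''\|_{2}-\lambda)\sin^{2}\phi$, so $\lambda\geq\|B''\|_{2}$. Hence $\ip{B}{Y}$ is the sum of the $k$ largest singular values of $B$. Thus $Y$ is a global maximizer, and it equals $Q_{B}$ by uniqueness.

By the two steps and~\eqref{DY}, the event~\eqref{Rsmall} implies $\|Q_{B}-Q_{A}\|_{2}\leq2\sqrt{\tau}=10C_{0}w\leq C\eta_{u}$. The last assertion of the theorem follows from
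\begin{equation}\label{sines}
\|P_{B_{k}}-P_{A_{k}}\|_{2}=\|(I-P_{B_{k}})Q_{A}\|_{2}=\|(I-P_{B_{k}})(Q_{A}-Q_{B})\|_{2}\leq\|Q_{B}-Q_{A}\|_{2}
\end{equation}
and its analogue for the row spaces.
\end{proof}

We can now prove the expansion.

\begin{theorem}\label{expand}
Assume~\eqref{ass}, and let $N$ be any seminorm on $\cT$. For every $u\geq0$, with probability at least $1-4e^{-u^{2}}$,
\begin{equation}\label{exp1}
N(\Pi Q_{B}-Z)\leq C\min\{1,\eta_{u}\}\,w_{u}(N).
\end{equation}
Moreover,
\begin{equation}\label{exp2}
\Ex\,N(\Pi Q_{B}-Z)\leq C\min\{1,\eta\}\,\Ex\,N(Z).
\end{equation}
\end{theorem}

\begin{proof}
Take $\rho=\min\{2,C\eta_{u}\}$, with $C$ from Theorem~\ref{angle}. The event $\Omega=\{\|Q_{B}-Q_{A}\|_{2}\leq\rho\}$ has probability at least $1-2e^{-u^{2}}$. By~\eqref{rect2}, Lemma~\ref{tal} applies with $a=2\rho$, which gives~\eqref{exp1}. Since $\eta_{u}\leq(1+u)\eta$ and $s(N)\leq\sqrt{\pi/2}\;\Ex\,N(Z)$, the right side of~\eqref{exp1} is at most $C(1+u)^{2}\min\{1,\eta\}\,\Ex\,N(Z)$. Integrating this tail bound gives~\eqref{exp2}.
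\end{proof}

\begin{remark}
Take $N=|\ip{H}{\cdot}|$ with $0\neq H\in\cT$. Then~\eqref{exp2} shows that the law of $\ip{H}{Q_{B}}/(\eps\|\cS^{-1}H\|_{F})$ is within $C\eta$ of the standard normal law in the $1$-Wasserstein distance, uniformly in $H$. If instead $N(X)$ is the largest row norm of $U_{2}X_{21}$, then~\eqref{exp1} is a rowwise expansion of $(I-P_{A_{k}})\widetilde{U}_{1}(\widetilde{V}_{1}^{*}V_{1})$. It needs no incoherence assumption, and its relative error contains no logarithm.
\end{remark}

\begin{corollary}\label{hermexp}
In the setting of Theorem~\ref{herm}, define $\delta$, $\eta$, and $\eta_{u}$ with $\lambda_{i}$ in place of $\sigma_{i}$, and define $w_{u}$ using $Z^{\circ}$. For every seminorm $N$ and every $u\geq0$, with probability at least $1-4e^{-u^{2}}$,
\[
N(\widetilde{P}_{21}-Z^{\circ})\leq C\min\{1,\eta_{u}\}\,w_{u}(N).
\]
\end{corollary}

\begin{proof}
Let $E'$ be $\eps$ times a standard Gaussian matrix in $\F^{n\times n}$. Its Hermitian part has the law of $E$, and we take it as $E$. Apply~\eqref{exp1} to $B=(A+tI)+E'$ and the seminorm $X\mapsto N(X_{21})$, and let $t\to\infty$. The values of $\delta$ and $\eta$ do not depend on large $t$. We have $(B^{*}B-t^{2}I)/(2t)\to A+E$, and the polar factor of $B$ tends to $I$. Hence $Q_{B}\to\widetilde{P}$ almost surely. By~\eqref{Z}, $Z_{21}\to Z^{\circ}$, and the covariances converge as well. Fatou's lemma completes the proof.
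\end{proof}

\subsection{Combined upper and lower bounds}

We next return to the projections themselves. Their first-order terms are $\mathcal{L}(Z)$ and $\mathcal{R}(Z)$, where
\[
\mathcal{L}(X)=\begin{pmatrix}0&X_{21}^{*}\\X_{21}&0\end{pmatrix},\qquad
\mathcal{R}(X)=\begin{pmatrix}0&X_{12}\\X_{12}^{*}&0\end{pmatrix}.
\]

\begin{theorem}\label{comb}
Assume~\eqref{ass}. For a unitarily invariant norm and parameters $\lambda,\mu\geq0$, define
\begin{align*}
\Delta&=\lambda\|P_{B_{k}}-P_{A_{k}}\|_{\sU}+\mu\|P_{B_{k}^{*}}-P_{A_{k}^{*}}\|_{\sU},\\
N(X)&=\lambda\|\mathcal{L}(X)\|_{\sU}+\mu\|\mathcal{R}(X)\|_{\sU}.
\end{align*}
If $u\geq0$ and $\eta_{u}\leq c$, then, with probability at least $1-6e^{-u^{2}}$,
\begin{equation}\label{comb1}
N(Z)-C\eta_{u}w_{u}(N)\leq\Delta\leq N(Z)+C\eta_{u}w_{u}(N).
\end{equation}
In particular, with probability at least $1-8e^{-u^{2}}$,
\begin{equation}\label{comb2}
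(1-C\eta_{u})\,\Ex\,N(Z)-Cu\,s(N)\leq\Delta\leq(1+C\eta_{u})\,\Ex\,N(Z)+Cu\,s(N).
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=C\eta_{u}$ be the bound in Theorem~\ref{angle}, and choose $c$ so that $\rho\leq\frac12$. By~\eqref{rect3} and the proof of Theorem~\ref{expand}, the three inequalities
\[
\|Q_{B}-Q_{A}\|_{2}\leq\rho,\qquad N(\Pi Q_{B}-Z)\leq2C_{0}\rho\,w_{u}(N),\qquad N(\Pi Q_{B})\leq2C_{0}\,w_{u}(N)
\]
hold together with probability at least $1-6e^{-u^{2}}$. By~\eqref{sines} and its analogue, the singular values of $U_{1}^{*}\widetilde{U}_{1}$ and $\widetilde{V}_{1}^{*}V_{1}$ then lie in $[\sqrt{1-\rho^{2}},1]$.

The nonzero singular values of $P_{B_{k}}-P_{A_{k}}$ are those of $U_{2}^{*}\widetilde{U}_{1}$, each repeated twice, and similarly for the row projections and $\widetilde{V}_{1}^{*}V_{2}$. Hence~\eqref{blocks} implies
\[
N(\Pi Q_{B})\leq\Delta\leq\frac{N(\Pi Q_{B})}{\sqrt{1-\rho^{2}}}\leq(1+\rho^{2})N(\Pi Q_{B}).
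\]
This proves~\eqref{comb1}. For~\eqref{comb2}, use Gaussian concentration, which gives $|N(Z)-\Ex\,N(Z)|\leq\sqrt{2}\,u\,s(N)$ with probability at least $1-2e^{-u^{2}}$.
\end{proof}

\begin{remark}
We always have $\eta\leq\eps\sqrt{\max\{m,n\}}/\delta$. Thus Theorem~\ref{comb} covers the classical regime of a large $k$th gap, without the conditions on the other leading gaps imposed in~\cite{LM}. If $\rank(A)=r$, then
\[
\eta^{2}\leq\eps^{2}\Big(\frac{r}{\delta^{2}}+\frac{\max\{m,n\}}{\sigma_{k}^{2}}\Big),
\]
which describes the low-rank regime of~\cite{OVW,Wang}. By Lemma~\ref{size}, small $\eta$ means exactly that the first-order term is small in expected spectral norm. When $\eta$ is not small, Theorems~\ref{rect}--\ref{expand} remain valid, but we do not claim~\eqref{comb1}.
\end{remark}

\subsection{Bounds for structured approximation}\label{sub:str}

We finally replace the truncated SVD by best approximation from a general set $\cM\subset\F^{m\times n}$. Assume that $\cM$ is nonempty and closed, and that $U\cM=\cM$ for every unitary matrix $U$ over $\F$. Examples are the mode-$j$ unfoldings of tensors with bounded multilinear, tensor train, or hierarchical ranks. The set need not be convex or smooth.

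\begin{theorem}\label{struct}
Let $A\in\F^{m\times n}$ have rank $r$, with $1\leq r<m$, and let $E=\eps G$. Let $\widehat{A}$ be the almost surely unique point of $\cM$ nearest to $A+E$ in the Frobenius norm. For $\rho>0$, define
\[
\Omega=\big\{\|A^{\dagger}\|_{2}\|\widehat{A}-A\|_{2}\leq\rho\big\},\qquad Z'=(I-P_{A})EA^{\dagger},
\]
and define $w_{u}$ using $Z'$.

{\rm(i)} For every seminorm $N$ on $\F^{m\times m}$ and every $u\geq0$,
\[
\Prob\Big(\Omega\cap\big\{N\big((I-P_{A})\widehat{A}A^{\dagger}-Z'\big)>\sqrt{2}\,C_{0}\,\rho\,w_{u}(N)\big\}\Big)\leq2e^{-u^{2}}.
\]

{\rm(ii)} If all matrices in $\cM$ have rank at most $r$ and $\rho\leq\frac12$, then, for $N=\|\cdot\|_{\sU}$,
\[
\Prob\Big(\Omega\cap\big\{\big|\,\|(I-P_{A})P_{\widehat{A}}\|_{\sU}-\|Z'\|_{\sU}\big|>C\rho\,w_{u}(N)\big\}\Big)\leq4e^{-u^{2}}.
\]
\end{theorem}

\begin{proof}
The point $\widehat{A}$ maximizes $\ip{A+E}{Y}-\frac12\|Y\|_{F}^{2}$ over $\cM$, so Lemma~\ref{key} applies. Put $R=(I-P_{A})\widehat{A}A^{\dagger}-Z'$. Both $R$ and $Z'$ lie in the space of matrices $H$ with $H=(I-P_{A})HP_{A}$, so it suffices to test against such $H$. Set
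\[
X=H(AA^{*})^{\dagger},\qquad K=X-X^{*},\qquad\cK M=KM.
\]
Then $KA=H(A^{\dagger})^{*}$ and $X=(KA)A^{\dagger}$. In particular, $\ip{H}{Z'}=\ip{E}{KA}$ has variance $\eps^{2}\|KA\|_{F}^{2}$. The maps $e^{t\cK}$ preserve $\cM$ and the Frobenius norm, so~\eqref{key2} gives
\[
\ip{H}{R}=\ip{KA}{\widehat{A}}-\ip{E}{KA}=\ip{E}{K(\widehat{A}-A)}.
\]
On $\Omega$, we have
\[
\|K(\widehat{A}-A)\|_{F}\leq\sqrt{2}\,\|X\|_{F}\|\widehat{A}-A\|_{2}\leq\sqrt{2}\,\rho\,\|KA\|_{F}.
\]
Hence~\eqref{key1} with $Y_{0}=A$ yields $\Ex[1_{\Omega}e^{\ip{H}{R}}]\leq\Ex\,e^{\sqrt{2}\rho\ip{H}{Z'}}$, and (i) follows from Lemma~\ref{tal}.

For (ii), let $U_{1}$ be an orthonormal basis of the column space of $A$. On $\Omega$, the matrix
\[
\widehat{A}A^{\dagger}U_{1}=U_{1}+(\widehat{A}-A)A^{\dagger}U_{1}
\]
has $r$ singular values in $[1-\rho,1+\rho]$. Thus $\rank(\widehat{A})=r$, and this matrix equals $\widehat{U}_{1}\Gamma$, where $\widehat{U}_{1}$ is an orthonormal basis of the column space of $\widehat{A}$ and $\Gamma$ is square with the same singular values. It follows that
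\[
(1-\rho)\|(I-P_{A})P_{\widehat{A}}\|_{\sU}\leq\|Z'+R\|_{\sU}\leq(1+\rho)\|(I-P_{A})P_{\widehat{A}}\|_{\sU}.
\]
Combine this with (i) and with $\Prob(\|Z'\|_{\sU}>C_{0}w_{u}(N))\leq2e^{-u^{2}}$.
\end{proof}

\begin{remark}
The set $\cM$ enters Theorem~\ref{struct} only through $\rho$. Hence a rough bound on the error $\widehat{A}-A$ automatically becomes a first-order expansion of the column space. The leading term $Z'$ is the one that would be obtained if the row space of $A$ were known.
\end{remark}

\section{Examples}\label{sec:ex}

We give three examples, all computed analytically. The first shows that Theorem~\ref{herm} is sharp.

\begin{example}
Take $\F=\mathbb{C}$, $A=\diag(\delta,0)$, and $k=1$ in Theorem~\ref{herm}, and put $B=A+E$. The vector
\[
v=\big(\tfrac12(B_{11}-B_{22}),\ \operatorname{Re}B_{21},\ \operatorname{Im}B_{21}\big)
\]
is Gaussian with mean $(\delta/2,0,0)$ and covariance $\frac12\eps^{2}I$. We have $|\widetilde{P}_{21}|=\frac12\sin\phi$, where $\phi$ is the angle between $v$ and the first axis. Conditioning on $v_{1}$, we find for $0\leq x<\frac12$ that
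\[
\Prob(|\widetilde{P}_{21}|>x)=\sqrt{1-4x^{2}}\;e^{-\delta^{2}x^{2}/\eps^{2}},\qquad
\Prob(|Z^{\circ}|>x)=e^{-\delta^{2}x^{2}/\eps^{2}}.
\]
The exponents agree at every noise level. Letting $\eps\to0$ shows that $Z^{\circ}$ cannot be replaced by $aZ^{\circ}$ in~\eqref{herm1} for any $0\leq a<1$.
\end{example}

\begin{example}
Consider~\eqref{ex0} with $n\geq4$ even and $\delta/\sqrt{n}\leq\eps\leq c\delta$. Since $\eta<2\eps/\delta$, Theorem~\ref{comb} applies, with a relative error of order $\eps/\delta$ that does not depend on $n$. The entries $Z_{ji}$ with $i\leq k<j$ are independent, with standard deviations comparable to $\eps/(\delta(j-i))$. Table~\ref{tab} compares the resulting orders with those given by~\eqref{wedin}, which are trivial in this range.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Norm&Order obtained from~\eqref{wedin}&Order of $\Ex\|\mathcal{L}(Z)\|$\\
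\midrule
Spectral&$1$&$\eps/\delta$\\
Frobenius&$\sqrt{n}$&$(\eps/\delta)\sqrt{\log n}$\\
Nuclear&$n$&$(\eps/\delta)\sqrt{n}$\\
\bottomrule
\end{tabular}
\caption{The size of $P_{B_{k}}-P_{A_{k}}$ for the matrix~\eqref{ex0}.}
\label{tab}
\end{table}

The spectral entry follows as in Lemma~\ref{size}, and the Frobenius entry by summing variances. For the nuclear norm, the sum of the column norms gives the upper bound. The contraction principle gives the lower bound, since all the standard deviations are at least $c\eps/(\delta n)$.
\end{example}

\begin{example}
Let $\mathcal{A}$ be a real $n\times\cdots\times n$ tensor of order $d$ and multilinear rank $(r,\ldots,r)$, with $r<n$. Let $\mathcal{E}$ be $\eps$ times a standard Gaussian tensor, and let $\widehat{\mathcal{A}}$ be the best approximation of $\mathcal{A}+\mathcal{E}$ with multilinear ranks at most $r$. Optimality gives
\[
\|\widehat{\mathcal{A}}-\mathcal{A}\|_{F}^{2}\leq2\ip{\mathcal{E}}{\widehat{\mathcal{A}}-\mathcal{A}},
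\]
and the difference has multilinear ranks at most $2r$. The unit tensors with these ranks can be covered by $(3(d+1)/x)^{p}$ balls of radius $x\in(0,1)$, where $p=(2r)^{d}+2dnr$; see~\cite{RSS}. By Dudley's inequality and Gaussian concentration, with probability at least $1-e^{-u^{2}}$,
\[
\|\widehat{\mathcal{A}}-\mathcal{A}\|_{F}\leq C\eps\big(\sqrt{p\log(d+1)}+u\big).
\]

Let $\Sigma$ be the diagonal matrix of the $r$ nonzero singular values of the mode-$j$ unfolding of $\mathcal{A}$, and let $\sigma$ be the least of them. Theorem~\ref{struct} applies with
\[
\rho=C\eps\big(\sqrt{p\log(d+1)}+u\big)/\sigma.
\]
When $\rho$ is small, every unitarily invariant norm of the sines of the mode-$j$ angles is therefore that of $\eps G'\Sigma^{-1}$, up to an error $C\rho\,w_{u}$. Here $G'$ is an $(n-r)\times r$ standard Gaussian matrix. Part (i) of the theorem gives the corresponding rowwise and entrywise expansions.

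For fixed $d$ and $r$, the requirement is $\sigma\gg\eps\sqrt{n}$, with no restriction on the condition number of $\Sigma$. For $d=3$, this is the statistical threshold identified by Zhang and Xia~\cite{ZX}; see~\cite{XZZ} for normal approximations in that model. Our statement concerns the exact best approximation, which is NP-hard to compute in general~\cite{HL}.
\end{example}

\begin{thebibliography}{99}
\small

\bibitem{CZ} T.~T. Cai and A.~Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46:60--89, 2018.

\bibitem{Chen} Y.-M. Chen, X.-S. Chen, and W.~Li. On perturbation bounds for orthogonal projections. \emph{Numer. Algorithms}, 73:433--444, 2016.

\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{HL} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60:45, 2013.

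\bibitem{KX} V.~Koltchinskii and D.~Xia. Perturbation of linear forms of singular vectors under Gaussian noise. In \emph{High Dimensional Probability VII}, pages 397--423. Springer, 2016.

\bibitem{LM} P.~Lai and O.~Mangoubi. Singular subspace perturbation bounds via rectangular random matrix diffusions. arXiv:2406.02502, 2024.

\bibitem{Li} W.~Li, Y.~Chen, S.~Vong, and Q.~Luo. Some refined bounds for the perturbation of the orthogonal projection and the generalized inverse. \emph{Numer. Algorithms}, 79:657--677, 2018.

\bibitem{LWW} F.~Liu, K.~Wang, and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

\bibitem{OVW} S.~O'Rourke, V.~Vu, and K.~Wang. Matrices with Gaussian noise: optimal estimates for singular subspace perturbation. arXiv:1803.00679.

\bibitem{Ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15:166--187, 1974.

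\bibitem{RSS} H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac. Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra Appl.}, 523:220--262, 2017.

\bibitem{Sun} J.-G. Sun. The stability of orthogonal projections (in Chinese). \emph{J. Graduate School}, 1:123--133, 1984.

\bibitem{Tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem{UZ} A.~S. \"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wahl} M.~Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

\bibitem{Wang} K.~Wang. Analysis of singular subspaces under random perturbations. arXiv:2403.09170, 2024.

\bibitem{Wedin} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.

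\bibitem{Xia} D.~Xia. Normal approximation and confidence region of singular subspaces. \emph{Electron. J. Stat.}, 15:3798--3851, 2021.

\bibitem{XZZ} D.~Xia, A.~R. Zhang, and Y.~Zhou. Inference for low-rank tensors---no need to debias. \emph{Ann. Statist.}, 50:1220--1245, 2022.

\bibitem{Xu} X.~Xu. On the perturbation of an $L^{2}$-orthogonal projection. arXiv:1809.00200, 2018.

\bibitem{ZX} A.~Zhang and D.~Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 64:7311--7338, 2018.

\end{thebibliography}

\end{document}
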